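# The Sample Cost of Efficiently Learning a Diffusion Hyperparameter from Independent Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hyperparametric independent cascade model, every diffusion probability is a sigmoid of edge features and a $d$-dimensional hyperparameter. Maximum likelihood learns this model from few samples, but its objective is not concave. We determine how many samples an *efficient* algorithm needs to output a hyperparameter with excess log-loss $\epsilon$. We assume that the model is correctly specified, that nodes are seeded independently at a known constant rate $q$, and that diffusion probabilities lie in $[\lambda,1-\lambda]$ for a constant $\lambda$. The answer is governed by an explicit exponent $\kappa=\kappa(\lambda,q)>1$. We give a convex program that learns from $\tilde O(d/\epsilon^{\kappa})$ samples on every network. Unless $\mathsf{RP}=\mathsf{NP}$, no polynomial-time algorithm that outputs a hyperparameter achieves a smaller exponent, even with an arbitrary polynomial dependence on $d$. Under the randomized Exponential Time Hypothesis, the factor $d$ is also optimal up to $d^{o(1)}$ when $\epsilon$ is inverse polynomial in $d$. For $q=0.1$ and $\lambda=0.01$ the exponent exceeds $5.5$, whereas $\tilde O(d/\epsilon)$ samples suffice statistically. We also obtain the exact exponent under every degree bound proportional to $\log(1/\epsilon)$.

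## 1. Introduction

The independent cascade (IC) model (Kempe et al., 2003) has one parameter per edge. These parameters can be estimated efficiently when seeds are chosen independently and every node has a noticeable chance of staying inactive (Netrapalli & Sanghavi, 2012; Narasimhan et al., 2015; Chen et al., 2021). Doing so requires many observations of each edge.

To avoid this cost, Kalimeris, Singer, Subbian and Weinsberg (2018), henceforth KSSW, write each probability as $p_{uv}=\sigma(\langle\theta,x_{uv}\rangle)$. Here $\sigma$ is the sigmoid, $x_{uv}$ is a known feature vector, and $\theta\in\mathbb R^d$ is a global hyperparameter. They prove that maximum likelihood reaches excess log-loss $\epsilon$ from $\tilde O(\Delta^3d/\epsilon^2)$ samples, where $\Delta$ is the maximum in-degree.

That bound does not come with an efficient algorithm. The likelihood loses concavity on *obfuscated* samples, in which a node with several active parents becomes active. The efficient algorithms of KSSW require the fraction of such samples to be $O(\epsilon/\Delta)$, and their Lemma 7 bounds this fraction when seeds are independent. Their experiments suggest that obfuscation does little harm even when it is frequent. We ask what it costs in the worst case.

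**A simple example.** Let a node have 400 parents, each seeded with probability $0.1$. The parents form two equal groups with diffusion probabilities $0.01$ and $0.5$, and we do not know which group is which. Either way, the node stays inactive with probability about $3\cdot10^{-5}$. Thousands of samples will typically all be positive, and will not reveal the strong group.

A convex method might hedge by averaging the two candidate hyperparameters. This gives every edge probability about $0.09$ and predicts that the node stays inactive with probability about $0.025$. A few hundred samples refute that prediction.

There is thus a wide range of sample sizes in which a learner must commit to a choice without being told which one to make. When many such choices are coupled through one hyperparameter, making them consistently is a hard search problem.

### 1.1. An Exact Exponent

Throughout, the model is correctly specified, seeds are independent with known constant rate $q$, and probabilities lie in $[\lambda,1-\lambda]$ for a constant $\lambda$. We consider three questions.

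- *Can a hyperparameter be learned efficiently when most samples are obfuscated?*
- *Can an efficient algorithm match the sample complexity of maximum likelihood?*
- *How does the answer depend on the degree?*

Let $\phi(z)=-\ln(1-q\sigma(z))$ and $L=\ln\frac{1-\lambda}{\lambda}$. Let $\bar\phi$ be the least concave function above $\phi$ on $[-L,L]$, and set

$$\kappa=\max_{|z|\le L}\frac{\bar\phi(z)}{\phi(z)} .$$

The first answer is yes. A convex program learns from $\tilde O(d/\epsilon^\kappa)$ samples, with no assumption on degrees or on obfuscation (Theorem 3).

The second answer is no, and the exponent $\kappa$ is exact (Theorem 2). Unless $\mathsf{RP}=\mathsf{NP}$, no polynomial-time algorithm that outputs a hyperparameter learns from $\mathrm{poly}(d)/\epsilon^{\kappa-\gamma}$ samples, for any $\gamma>0$. Under the randomized Exponential Time Hypothesis (ETH), when $\epsilon$ is inverse polynomial in $d$, having $d^{1-\gamma}/\epsilon^{\kappa}$ samples is not enough even with time $2^{d^{1-\gamma}}$.

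Our hard networks have $\Delta=O(\log(1/\epsilon))$, so on them the bound of KSSW reads $\tilde O(d/\epsilon^2)$. That bound is therefore out of reach of such algorithms whenever $\kappa>2$. For $q=0.1$ and $\lambda=0.01$ we have $\kappa>5.5$. For fixed $q$ and $\lambda\to0$ we have $\kappa=\Omega(1/(\lambda\ln(1/\lambda)))$.

For the third question, both theorems hold with an exact exponent $\kappa_c$ on networks with $\Delta\le c\ln(1/\epsilon)$. For small $c$ and $\Delta=c\ln(1/\epsilon)$, the threshold is $(d/\epsilon)\,e^{\Delta\max(\bar\phi-\phi)}$. So efficient learning pays exponentially in the degree in this range.

The lower bound concerns learners that return a hyperparameter, which is the task posed by KSSW. This restriction is necessary: an efficient learner that may return arbitrary edge probabilities needs only $\tilde O(d^2/\epsilon)$ samples (Proposition 1).

To our knowledge, no computational lower bound on the sample complexity of this model has been published. Yang & Truong (2021) avoid non-concavity by replacing the sigmoid with $1-e^{-z}$. For that link the analogue of $\phi$ is already concave. In the related setting of multiple-instance learning, Auer et al. (1998) give hardness results for arbitrarily dependent instances, and Blum & Kalai (1998) give algorithms for i.i.d. instances. Our setting lies between the two, since features are arbitrary and only the seeding is random.

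Tradeoffs between time and samples are usually based on cryptographic or average-case assumptions (Decatur et al., 2000; Daniely et al., 2013). Blanc et al. (2025) obtained sharp tradeoffs from worst-case assumptions, even against improper learners, for concept classes built for that purpose. We borrow their idea of running the learner on every possible labeling of its sample. Here the model is given, and we enumerate only its *rare* labels. Their frequency is what produces the exponent $\kappa$.

## 2. The Model

Fix rational constants $q\in(0,1)$, $\lambda\in(0,1/2)$ and $B>0$. Hidden constants may depend on them, and $\tilde O$ also hides logarithmic factors.

**Hyperparametrization.** A network is a directed graph $G=(V,E)$ with a rational feature vector $x_{uv}\in[0,1]^d$ on every edge. The parents of $v$ form the set $N(v)$. The *logit* of an edge is $z_{uv}(\theta)=\langle\theta,x_{uv}\rangle$, and its probability is $p_{uv}(\theta)=\sigma(z_{uv}(\theta))$, where $\sigma(z)=1/(1+e^{-z})$. The hypothesis class consists of the bounded hyperparameters whose probabilities lie in $[\lambda,1-\lambda]$:

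$$\mathcal H=\{\theta\in[-B,B]^d:\ |z_{uv}(\theta)|\le L\text{ for all }(u,v)\in E\}.$$

**Samples.** A sample $s=((X,v),y)$ is generated as follows. The node $v$ is drawn from an arbitrary unknown distribution $\mu$. Every other node joins the seed set $X$ independently with probability $q$. The label is $y=0$ with probability $F_v^{\theta^*}(X)$ and $y=1$ otherwise, where $\theta^*\in\mathcal H$ is unknown and

$$F^\theta_v(X)=\prod_{u\in X\cap N(v)}(1-p_{uv}(\theta)).$$

KSSW keep only samples with an active parent. This changes only constant factors (Appendix B).

**Learning a hyperparameter.** Let $\mathcal L(s,\theta)$ be the log-likelihood of the label, and let $\mathrm{kl}$ be the binary relative entropy. The *risk* of $\theta\in\mathbb R^d$ is

$$R(\theta)=\mathbb E[\mathcal L(s,\theta^*)-\mathcal L(s,\theta)]=\mathbb E_{v\sim\mu}R_v(\theta),\qquad R_v(\theta)=\mathbb E_X\,\mathrm{kl}\big(F_v^{\theta^*}(X)\,\|\,F_v^\theta(X)\big).$$

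This is the error measure of KSSW. For $c\in(0,\infty]$, a *$c$-learner* is a randomized algorithm that receives the network, an accuracy $\epsilon\in(0,1/2)$ and i.i.d. samples. Whenever all in-degrees are at most $c\ln(1/\epsilon)$, it must return $\hat\theta\in\mathbb Q^d$ with $R(\hat\theta)\le\epsilon$, with probability at least $2/3$. The case $c=\infty$ places no restriction on the network. We do not require $\hat\theta\in\mathcal H$.

**The failure probability and its envelope.** By independence, a sample at $v$ is negative under $\theta$ with probability

$$\pi_v(\theta)=\mathbb E_XF_v^\theta(X)=\exp\Big(-\sum_{u\in N(v)}\phi(z_{uv}(\theta))\Big).\tag{1}$$

Write $\pi_v^*=\pi_v(\theta^*)$. For $\theta\in\mathcal H$, define $\tilde\pi_v(\theta)$ by the same formula with $\bar\phi$ in place of $\phi$. Then $\tilde\pi_v\le\pi_v$, and $\tilde\pi_v$ is *convex* in $\theta$. The exponent for degree parameter $c$ is

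$$\kappa_c=1+\max_{|z|\le L}\ \min\Big\{c,\frac1{\phi(z)}\Big\}\big(\bar\phi(z)-\phi(z)\big).\tag{2}$$

Thus $\kappa_\infty=\kappa$, and $\kappa_c=1+c\max(\bar\phi-\phi)$ when $c\le1/\phi(L)$.

Appendix A establishes the following facts. The function $\phi$ is strictly increasing and $1$-Lipschitz on $\mathbb R$. For some $b_*\in(-L,L]$, the envelope $\bar\phi$ is the chord of $\phi$ on $[-L,b_*]$ and equals $\phi$ on $[b_*,L]$. Also $\kappa_c>1$. The same appendix proves the next lemma.

**Lemma 1.** *Let $\theta\in\mathcal H$, $t\in(0,1)$ and $|N(v)|\le c\ln(1/t)$. Then $\pi_v(\theta)\le t+t^{1-\kappa_c}\,\tilde\pi_v(\theta)$.*

## 3. A Lower Bound for Efficient Learners

This section proves Theorem 2. We build a network in which every accurate hyperparameter encodes a good solution to a hard problem. Its samples can be simulated without knowing a solution, except for a fraction of about $\epsilon^{\kappa_c}$ of the labels. If the learner takes few samples, those labels can be guessed.

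### 3.1. Sample Complexity via Label Cover

A Label Cover instance has variables that take labels in $[K]$, and $n$ constraints. A constraint consists of two distinct variables $w_1,w_2$ and a map $P:[K]\to[K]$. A labeling $\chi$ satisfies it if $P(\chi(w_1))=\chi(w_2)$. No variable occurs in both roles. The *value* of the instance is the largest fraction of constraints that one labeling satisfies.

**Theorem 1** (Moshkovitz & Raz, 2010). *For every constant $s_0>0$ there are a constant $K$ and a polynomial-time reduction from 3SAT formulas with $n_0$ clauses to Label Cover instances with $n_0^{1+o(1)}$ constraints and $K$ labels. Satisfiable formulas give value $1$, and unsatisfiable formulas give value less than $s_0$.*

We may increase $K$ without changing the value, by duplicating labels on the first side and adding unused labels on the second.

Randomized ETH states that, for some $\gamma_0>0$, no randomized algorithm solves 3SAT on $k$ variables in time $O(2^{\gamma_0k})$. By the sparsification lemma (Impagliazzo et al., 2001), it rules out time $2^{o(n_0)}$.

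**Constants.** Fix $\kappa'\in(1,\kappa_c)$. We choose rationals $a<b$ in $[-L,L]$, $\rho\in(0,1)$, $\tau\in(0,c)$ and $\eta>0$ such that

$$\bar z=(1-\rho)a+\rho b,\qquad \phi_-=\phi(\bar z)+\eta,\qquad \phi_+=(1-\rho)\phi(a)+\rho\phi(b)$$

satisfy

$$\tau\phi_-<1,\qquad 1+\tau(\phi_+-\phi_-)>\kappa'.\tag{3}$$

To see that this is possible, let $z$ attain the maximum in (2). It lies strictly between $-L$ and $b_*$. Take $a=-L$, $b=b_*$ and $\bar z=z$, so that $\phi_+=\bar\phi(z)$. Take $\tau$ slightly below $\min\{c,1/\phi(z)\}$ and $\eta$ small. The inequalities (3) are strict, so they survive a perturbation to rational values.

By (3), $\phi_-<\phi_+$. Since $\phi(b)>\phi_+$, we can also fix a rational $\zeta\in(0,1)$ with $\phi(b-\zeta(b-a))\ge\phi_+$. Set

$$s_0=\frac{\zeta^2\eta^2}{16(b-a)^2}.$$

Only now do we take $K$ from Theorem 1, enlarged so that $\rho K$ is an integer. In this section and Appendix C, hidden constants may depend on all of these choices. They do not depend on the instance or on $\epsilon$.

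**The hyperparameter.** There is a coordinate $\theta_{w,S}$, with basis vector $\mathbf e_{w,S}$, for every variable $w$ and every $S\subseteq[K]$. We add unused coordinates so that $d=\Theta(n)$. Write

$$\nu_w(S)=\frac{\theta_{w,S}-a}{b-a},\qquad \nu_w(i)=\nu_w(\{i\}).$$

A labeling $\chi$ is encoded by the hyperparameter $\theta^\chi\in[a,b]^d$ with $\nu_w(S)=\mathbf 1[\chi(w)\in S]$. This is the long code of Bellare et al. (1998).

**The network.** Let $\Delta$ be a multiple of $\binom K{\rho K}$ with $\tau\ln(1/\epsilon)-O(1)\le\Delta\le\tau\ln(1/\epsilon)$. Each constraint $(w_1,w_2,P)$ has a gadget with three kinds of nodes. Every node has its own private parents.

1. *Equation nodes.* There is one for each of the following equations, where $w\in\{w_1,w_2\}$, $S\subseteq[K]$ and $j\in[K]$:
$$\sum_{i}\nu_w(i)=1,\qquad \nu_w(S)+\sum_{i\notin S}\nu_w(i)=1,\qquad \nu_{w_2}(j)+\sum_{i:P(i)\ne j}\nu_{w_1}(i)=1.\tag{4}$$
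The node has one parent. If the left side has $t$ terms, the feature vector is the average of the $t$ corresponding basis vectors. The logit is therefore $a+(b-a)\cdot(\text{left side})/t$.
2. *Guard nodes.* There is one for each $w\in\{w_1,w_2\}$ and $S\subseteq[K]$. It has $\Delta$ parents, each with feature vector $(1-\zeta)\mathbf e_{w,[K]}+\zeta\mathbf e_{w,S}$.
3. *One choice node.* Its $\Delta$ parents are divided equally among the feature vectors $\mathbf e_{w_2,S}$ with $|S|=\rho K$.

We call guard and choice nodes *crowded*. Equation nodes have weight $1$. Crowded nodes have weight $\beta\le1$, a power of two with $\beta=\Theta(\epsilon^{1-\tau\phi_-})$. Parents have weight $0$. The distribution $\mu$ is proportional to the weights.

All feature vectors are nonnegative with $\ell_1$ norm $1$. Hence if $B=B_0:=\max\{|a|,|b|\}$, the class $\mathcal H$ is the whole cube $[-B,B]^d$ and contains $\theta^\chi$. For any other $B$, replace each coordinate by $r=\lceil B_0/B\rceil$ copies and multiply the features by $B_0/(rB)$. A linear map then sends new hyperparameters to old ones with the same logits, and sends the new cube onto the old cube. So we may assume $B=B_0$.

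KSSW form edge features by concatenating node features. Our network has this form, at the cost of doubling $d$: give each parent the features of its edge, and give all other nodes zero features.

**Lemma 2 (Informative labels are rare).** *Let $\theta^*=\theta^\chi$, where $\chi$ satisfies all constraints. The law of the samples at equation nodes does not depend on $\chi$. Every crowded node has $\pi_v^*=O(\epsilon^{\tau\phi_+})$. For sufficiently small $\epsilon$, a sample is both negative and at a crowded node with probability at most $\epsilon^{\kappa'}$.*

*Proof.* All equations (4) hold, so an equation node with $t$ terms has logit $a+(b-a)/t$. At a guard node, every logit is at least $b-\zeta(b-a)$. At a choice node, a fraction $\rho$ of the logits equal $b$ and the rest equal $a$. In both cases (1) gives $\pi_v^*\le e^{-\Delta\phi_+}=O(\epsilon^{\tau\phi_+})$. Crowded nodes have total mass $O(\beta)$, so the last claim follows from (3). □

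Given any $\theta$, label each variable $w$ independently, choosing $i$ with probability proportional to $|\nu_w(i)|$ (uniformly if these all vanish). Let $\mathrm{val}(\theta)$ be the expected fraction of satisfied constraints. It can be computed exactly in polynomial time, and it never exceeds the value of the instance.

**Lemma 3 (Decoding).** *Let $\theta^*$ be as in Lemma 2, and let $\epsilon$ be smaller than a suitable constant. Every $\theta\in\mathbb R^d$ with $R(\theta)\le\epsilon$ has $\mathrm{val}(\theta)\ge s_0$.*

The proof is in Appendix C. Equation nodes make the $\nu_w$ consistent signed measures, and guard nodes bound their $\ell_1$ norms. The choice node forbids hedging: if $\nu_{w_2}$ were spread out, most of its logits would be near $\bar z$, and it would be predicted to fail too often. Decoding Label Cover from signed solutions of bounded $\ell_1$ norm goes back to Arora et al. (1997).

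**Theorem 2 (Lower bound).** *Fix $c\in(0,\infty]$ and $\gamma\in(0,1)$.*

*(a) Unless $\mathsf{RP}=\mathsf{NP}$, there is no constant $C$ for which a $c$-learner uses $O(d^C\epsilon^{-(\kappa_c-\gamma)})$ samples and runs in time polynomial in the size of the network and $1/\epsilon$.*

*(b) Assume randomized ETH and fix a rational $\alpha>0$. At accuracy $\epsilon=1/\lceil d^\alpha\rceil$, no $c$-learner uses $O(d^{1-\gamma}\epsilon^{-\kappa_c})$ samples and runs in time $2^{d^{1-\gamma}}$ times a polynomial in the size of the network.*

*Both statements hold even if the learner knows $\mu$.*

*Proof.* Fix $\kappa'\in(1,\kappa_c)$. Given a formula, apply Theorem 1 and build the network above. Its in-degrees are at most $c\ln(1/\epsilon)$ for small $\epsilon$. Suppose the learner uses $m$ samples and time $T$ on networks of this size. Consider the following test.

Draw $m$ pairs $(X_i,v_i)$ and the learner's random bits. Draw the labels at equation nodes from the known law of Lemma 2. All of this can be done with fair coins, up to total variation error $1/12$. Now go through every set $I$ of at most $12m\epsilon^{\kappa'}$ samples at crowded nodes. Label the samples in $I$ with $0$ and the other samples at crowded nodes with $1$, and run the learner for $T$ steps. Accept if some run returns $\theta$ with $\mathrm{val}(\theta)\ge s_0$.

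If the formula is unsatisfiable, the test never accepts. Otherwise, take a labeling $\chi$ that satisfies all constraints, and imagine drawing the labels at crowded nodes according to $\theta^\chi$. This completes a true training set, on which the learner succeeds with probability at least $2/3$. By Lemma 2 and Markov's inequality, the true set of negative samples at crowded nodes is one of the sets $I$, except with probability $1/12$. By Lemma 3, the test accepts with probability at least $2/3-1/12-1/12=1/2$. Its running time is

$$(m+1)^{\lfloor12m\epsilon^{\kappa'}\rfloor}\cdot\mathrm{poly}(T,m,n_0,1/\epsilon).\tag{5}$$

For (a), choose $\kappa'\ge\kappa_c-\gamma/2$ and $\epsilon=d^{-\alpha}$ for a positive integer $\alpha>2C/\gamma$. Then $m\epsilon^{\kappa'}\to0$, so (5) is polynomial and 3SAT is in $\mathsf{RP}$.

For (b), choose $\kappa'$ with $\alpha(\kappa_c-\kappa')\le\gamma/2$. Then $m\epsilon^{\kappa'}=O(d^{1-\gamma/2})$. Since $d=n_0^{1+o(1)}$, the time (5) is $2^{O(d^{1-\gamma/2}\log d)}=2^{o(n_0)}$. This contradicts randomized ETH. □

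## 4. Algorithms

We now match Theorem 2 with a convex program that has two terms. The first fits the edge probabilities where negative samples occur. The second discourages predicting negative samples where they do not occur. The lemmas of this section are proved in Appendix D.

**Lemma 4.** *Let $\theta\in\mathcal H$, $k=|N(v)|$ and $Q=\sum_{u\in N(v)}(z_{uv}(\theta)-z_{uv}(\theta^*))^2$. Then:*

*(a) $R_v(\theta)\le\pi_v(\theta)/\lambda+k\ln(1/\lambda)\,\pi_v^*$;*

*(b) if $kQ\le1$, then $R_v(\theta)\le(2k/\lambda)\,\pi_v^*Q$.*

On $\mathcal H$ we have $\pi_v\le e^{-q\lambda k}$. By part (a), there is an integer $D=O(\ln(1/\epsilon))$ such that every node with more than $D$ parents has $R_v(\theta)\le\epsilon/2$ for all $\theta\in\mathcal H$. Call these nodes *saturated*. Define

$$A_v=\sum_{u\in N(v)}x_{uv}x_{uv}^\top,\qquad Q_v(\theta)=(\theta-\theta^*)^\top A_v(\theta-\theta^*),$$

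except that $A_v=0$ at saturated nodes. On $\mathcal H$ we have $Q_v\le4L^2D$.

**Learning from failures.** Given that $v$ stayed inactive, its strong parents are less likely to have been seeds. Chen et al. (2021, Lemma 3) use this effect to estimate each edge separately. We turn it into a convex loss in $\theta$:

$$h(s,\theta)=(1-y)\Big[\frac1{1-q}\sum_{u\in N(v)\setminus X}\ln\frac1{p_{uv}(\theta)}+\frac1q\sum_{u\in N(v)\cap X}z_{uv}(\theta)\Big].$$

At saturated nodes we set $h=0$. Write $\bar h_\theta(s)=h(s,\theta)-h(s,\theta^*)$.

**Lemma 5.** *For $\theta\in\mathcal H$ we have $\mathbb E[\bar h_\theta\mid v]\ge\frac\lambda4\pi_v^*Q_v(\theta)$ and $\mathbb E[\bar h_\theta^2\mid v]=O(D)\,\pi_v^*Q_v(\theta)$.*

**A penalty for unseen failures.** The loss $h$ says little about nodes where $\pi_v^*$ is tiny, and a hypothesis may wrongly predict many failures there. To prevent this, we ask that the features of predicted failures be dominated by the features of observed failures. Given samples $s_1,\dots,s_m$ and $t\in[0,1]^m$, let

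$$W(t)=\min\Big\{\sum_i\xi_i\ :\ \xi\ge0,\ \ \sum_it_iA_{v_i}\preceq\sum_i\big(2(1-y_i)+\xi_i\big)A_{v_i}\Big\}.\tag{6}$$

This function is convex and nondecreasing in $t$. Since each $\tilde\pi_v$ is convex, so is the penalty $U(\theta)=W(\tilde\pi_{v_1}(\theta),\dots,\tilde\pi_{v_m}(\theta))$. The algorithm returns a point $\hat\theta\in\mathcal H$ that minimizes

$$J(\theta)=\sum_{i=1}^mh(s_i,\theta)+U(\theta)\tag{7}$$

up to additive error $1$. This takes polynomial time (Appendix E).

**Lemma 6.** *With probability at least $1-\delta$, $U(\theta^*)\le2d\ln(d/\delta)$.*

We also need a standard uniform deviation bound. Let $\|\theta\|_E=\max_{(u,v)\in E}|z_{uv}(\theta)|$.

**Lemma 7.** *Let $\psi_\theta$, for $\theta\in\mathcal H$, be functions of a sample with $|\psi_\theta|\le H$, $|\psi_\theta-\psi_{\theta'}|\le H\|\theta-\theta'\|_E$ and $\mathbb E\psi_\theta^2\le H\,\mathbb E\psi_\theta$. For $\delta<1/2$, with probability at least $1-\delta$, every $\theta\in\mathcal H$ satisfies*

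$$\Big|\sum_i\psi_\theta(s_i)-m\mathbb E\psi_\theta\Big|\le\frac m2\mathbb E\psi_\theta+O\big(Hd\ln(m/\delta)\big).$$

**Theorem 3 (Matching upper bound).** *Let $c\in(0,\infty]$ and $\epsilon,\delta\in(0,1/2)$, and suppose all in-degrees are at most $c\ln(1/\epsilon)$. With*

$$m=O\Big(\frac d{\epsilon^{\kappa_c}}\,\ln^4\frac1\epsilon\,\ln\frac d{\epsilon\delta}\Big)$$

*samples, the algorithm returns $\hat\theta\in\mathcal H$ with $R(\hat\theta)\le\epsilon$, with probability at least $1-\delta$. Its running time is polynomial in $m$ and the size of the network.*

*Proof.* We first show that every node $v$ and every $\theta\in\mathcal H$ satisfy

$$R_v(\theta)\le\frac\epsilon2+O(D^2)\,\pi_v^*Q_v(\theta)+O(D\epsilon^{1-\kappa_c})\,\tilde\pi_v(\theta)Q_v(\theta).\tag{8}$$

This is clear for saturated nodes. For other nodes with $DQ_v\le1$, it follows from Lemma 4(b). If $DQ_v>1$, combine Lemma 4(a) with Lemma 1 at $t=\lambda\epsilon/2$ to get

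$$R_v\le\epsilon/2+O(D)\,\pi_v^*+O(\epsilon^{1-\kappa_c})\,\tilde\pi_v .$$

Multiplying the last two terms by $DQ_v>1$ gives (8).

Next, apply Lemma 7 to the three families $\bar h_\theta$, $(1-y)Q_v(\theta)$ and $\tilde\pi_v(\theta)Q_v(\theta)$. Each is bounded and Lipschitz with $H=O(D^2)$. The second-moment condition holds for the first by Lemma 5, and for the other two because they are nonnegative and bounded. With probability at least $1-\delta$, these three conclusions and that of Lemma 6 all hold, each with $\delta/4$ in place of $\delta$. Assume that they do, and put $\Lambda=D^2d\ln(dm/\delta)$.

From $J(\hat\theta)\le J(\theta^*)+1$ and Lemma 6,

$$\frac m2\mathbb E\bar h_{\hat\theta}+U(\hat\theta)\le\sum_i\bar h_{\hat\theta}(s_i)+U(\hat\theta)+O(\Lambda)\le O(\Lambda).$$

Both terms on the left are nonnegative. Using Lemma 5, and then the deviation bound for the second family, we obtain

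$$U(\hat\theta)=O(\Lambda),\qquad m\,\mathbb E[\pi_v^*Q_v(\hat\theta)]=O(\Lambda),\qquad \sum_i(1-y_i)Q_{v_i}(\hat\theta)=O(\Lambda).\tag{9}$$

Take the optimal $\xi$ in the definition of $U(\hat\theta)$, and evaluate both quadratic forms in (6) at $\hat\theta-\theta^*$. This gives

$$\sum_i\tilde\pi_{v_i}(\hat\theta)Q_{v_i}(\hat\theta)\le2\sum_i(1-y_i)Q_{v_i}(\hat\theta)+4L^2D\,U(\hat\theta)=O(D\Lambda).$$

The deviation bound for the third family yields $m\,\mathbb E[\tilde\pi_v(\hat\theta)Q_v(\hat\theta)]=O(D\Lambda)$. Averaging (8) over $v$, we conclude that

$$R(\hat\theta)\le\frac\epsilon2+O\Big(\frac{\epsilon^{1-\kappa_c}D^4d\ln(dm/\delta)}m\Big).$$

This is at most $\epsilon$ for the stated $m$. □

The exponent $\kappa_c$ appears only when we insist on both efficiency and a hyperparameter as output. Dropping either requirement restores the exponent $1$. Part (a) below is the usual fast rate for a correctly specified likelihood, included for comparison.

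**Proposition 1.** *On every network, risk $\epsilon$ is achieved with probability at least $2/3$:*

*(a) from $\tilde O(d/\epsilon)$ samples, by maximizing over $\mathcal H$ the likelihood of the samples at unsaturated nodes;*

*(b) from $\tilde O(d^2/\epsilon)$ samples, by a polynomial-time algorithm that outputs an IC model with unrestricted edge probabilities.*

## A. The Envelope

Let $z_0=-\frac12\ln(1-q)>0$. Since $\phi(z)=\ln(1+e^z)-\ln(1+e^{z-2z_0})$, we have

$$\phi'(z)=\sigma(z)-\sigma(z-2z_0)\in(0,1),\qquad \phi''(z)=\sigma'(z)-\sigma'(z-2z_0).$$

The function $\sigma'$ is even and decreases with $|z|$. So $\phi$ is strictly convex to the left of $z_0$ and strictly concave to its right.

Put $z^\dagger=\min\{z_0,L\}$. Let $b_*$ maximize the chord slope $(\phi(b)-\phi(-L))/(b+L)$ over $b\in(-L,L]$. This slope increases up to $z^\dagger$, so $b_*\ge z^\dagger$. The chord on $[-L,b_*]$, continued by $\phi$ on $[b_*,L]$, is concave and lies above $\phi$. Every concave majorant lies above it, so it equals $\bar\phi$. In particular $\bar\phi$ is $1$-Lipschitz. Strict convexity on $[-L,0]$ shows that $g=\bar\phi-\phi$ is not identically zero, and hence $\kappa_c>1$.

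*Proof of Lemma 1.* We may assume that $\pi_v(\theta)>t$ and that $v$ has $k\ge1$ parents. Let their logits be $z_1,\dots,z_k$, and put $\ell=\ln(1/t)$. Then $k\le c\ell$ and $\sum_j\phi(z_j)\le\ell$.

On $[z^\dagger,b_*]$ the function $g$ is convex and nonnegative, and it vanishes from $b_*$ onward. So $g$ is nonincreasing on $[z^\dagger,L]$. Replacing $z_j$ by $\min\{z_j,z^\dagger\}$ therefore does not increase $\phi(z_j)$ or decrease $g(z_j)$.

Let $z$ be the average of the new logits. On $[-L,z^\dagger]$ the function $\phi$ is convex and $g$ is concave. Jensen's inequality gives $k\phi(z)\le\ell$, and hence

$$\ln\frac{\pi_v(\theta)}{\tilde\pi_v(\theta)}\le kg(z)\le\ell\min\Big\{c,\frac1{\phi(z)}\Big\}g(z)\le(\kappa_c-1)\ell.\qquad\square$$

**Size of the exponent.** Let $q=0.1$ and $\lambda=0.01$. At $z=1-L$, the chord from $-L$ to $1.7$ has height above $0.0148$, while $\phi(z)<0.00268$. Hence $\kappa>5.5$. For fixed $q$ and $\lambda\to0$, the chord from $-L$ to $0$ gives $\bar\phi(1-L)\ge\phi(0)/L$, while $\phi(1-L)=O(\lambda)$. Hence $\kappa=\Omega(1/(\lambda\ln(1/\lambda)))$.

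## B. Samples without Active Parents

Suppose $\mu$ is supported on nodes that have a parent. Then $X\cap N(v)\ne\emptyset$ with probability at least $q$. All other samples have zero loss, so conditioning on this event multiplies the risk by a factor between $1$ and $1/q$. Theorem 2 transfers to the conditioned distribution by discarding the other samples.

For Theorem 3, take a conditioned sample at $v$. With probability $(1-q)^{|N(v)|}$, remove all parents of $v$ from $X$ and set $y=0$. The result is a sample from our model, with $\mu$ replaced by the conditioned law of $v$. Its risk is at least $q$ times the conditioned risk, so it suffices to learn to accuracy $q\epsilon$.

## C. Omitted Proof, Section 3

*Proof of Lemma 3.* All gadgets have the same total weight, which is $O(1)$. By Markov's inequality, in at least half of the gadgets the weighted sum of the $R_v(\theta)$ is $O(\epsilon)$. Fix such a gadget, with constraint $(w_1,w_2,P)$. It suffices to show that the random labeling satisfies this constraint with probability at least $2s_0$. Below, $o(1)$ tends to zero with $\epsilon$, uniformly in $\theta$, the instance and the gadget.

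*Step 1: the equations nearly hold.* At an equation node, $R_v=q\,\mathrm{kl}(p^*\|p)=O(\epsilon)$, where $p^*$ and $p$ are the true and fitted edge probabilities. Pinsker's inequality gives $|p-p^*|=O(\sqrt\epsilon)$. Since $p^*\in[\lambda,1-\lambda]$, the logits also differ by $O(\sqrt\epsilon)$. So all equations (4) hold up to $o(1)$. In particular $\nu_w([K])=1+o(1)$. Subtracting the first equation from the other two gives

$$\nu_w(S)=\sum_{i\in S}\nu_w(i)+o(1),\qquad \nu_{w_2}(j)=\sum_{i:P(i)=j}\nu_{w_1}(i)+o(1).\tag{10}$$

*Step 2: crowded nodes are rarely predicted to fail.* At a crowded node, $R_v=O(\epsilon/\beta)=O(\epsilon^{\tau\phi_-})$. Relative entropy is jointly convex and dominates squared Hellinger distance, so

$$R_v\ge\mathrm{kl}(\pi_v^*\|\pi_v(\theta))\ge\Big(\sqrt{\pi_v(\theta)}-\sqrt{\pi_v^*}\Big)^2.$$

By Lemma 2 and $\phi_+>\phi_-$, we get $\pi_v(\theta)\le2R_v+2\pi_v^*=O(\epsilon^{\tau\phi_-})$. Taking logarithms in (1) yields

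$$\frac1\Delta\sum_{u\in N(v)}\phi(z_{uv}(\theta))\ge\phi(\bar z)+\eta-o(1).\tag{11}$$

*Step 3: the $\ell_1$ norms are bounded.* All logits at a guard node are equal. By (11) they exceed $\bar z>a$ for small $\epsilon$. This means $(1-\zeta)\nu_w([K])+\zeta\nu_w(S)>0$, so $\nu_w(S)\ge1-1/\zeta-o(1)$ for every $S$. Take $S=\{i:\nu_w(i)<0\}$. By (10), for $w\in\{w_1,w_2\}$,

$$\sum_i|\nu_w(i)|=\sum_i\nu_w(i)-2\sum_{i\in S}\nu_w(i)\le\frac2\zeta-1+o(1)\le\frac2\zeta.\tag{12}$$

*Step 4: $\nu_{w_2}$ is not spread out.* Let $\Xi=\sum_j\nu_{w_2}(j)^2$. Let $S$ be a uniformly random set of size $\rho K$, and put $Y=\sum_{j\in S}\nu_{w_2}(j)$. Then $\mathbb EY=\rho+o(1)$ and

$$\mathrm{Var}\,Y=\rho(1-\rho)\frac K{K-1}\Big(\Xi-\frac1K\Big(\sum_j\nu_{w_2}(j)\Big)^2\Big)\le\Xi.$$

By (10), $\theta_{w_2,S}=a+(b-a)Y+o(1)$. Since $\phi$ is $1$-Lipschitz,

$$\mathbb E\,\phi(\theta_{w_2,S})\le\phi(\bar z)+(b-a)\sqrt\Xi+o(1).$$

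The left side is the average in (11) for the choice node. Therefore $\sqrt\Xi\ge\eta/(b-a)-o(1)$.

*Step 5: rounding.* By (12) and (10), the constraint is satisfied with probability at least

$$\frac{\zeta^2}4\sum_j|\nu_{w_2}(j)|\sum_{i:P(i)=j}|\nu_{w_1}(i)|\ \ge\ \frac{\zeta^2}4\big(\Xi-o(1)\big)\ \ge\ \frac{\zeta^2\eta^2}{8(b-a)^2}=2s_0.\qquad\square$$

## D. Omitted Proofs, Section 4

*Proof of Lemma 4.* Seed sets that miss $N(v)$ contribute nothing to the risk. For any other $X$, write $F=F_v^\theta(X)$ and $F^*=F_v^{\theta^*}(X)$, so that $\lambda^k\le F\le1-\lambda$. Then

$$\mathrm{kl}(F^*\|F)\le-\ln(1-F)-F^*\ln F\le F/\lambda+k\ln(1/\lambda)F^*.$$

Averaging over $X$ gives (a).

For (b), let $t=\ln(F/F^*)$. The function $\ln(1-\sigma(z))$ is $1$-Lipschitz, so Cauchy–Schwarz gives $t^2\le kQ\le1$. Bounding relative entropy by the $\chi^2$ divergence,

$$\mathrm{kl}(F^*\|F)\le\frac{(F-F^*)^2}{F(1-F)}\le\frac{F^*(2\cosh t-2)}\lambda\le\frac{2kQF^*}\lambda.$$

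Averaging over $X$ gives (b). □

*Proof of Lemma 5.* The claim is trivial at saturated nodes. Otherwise write $p_u^*=p_{uv}(\theta^*)$ and $r_u=\prod_{u'\in N(v)\setminus\{u\}}(1-qp^*_{u'})\ge\pi_v^*$. By independence,

$$\Pr[y=0,\,u\notin X\mid v]=(1-q)r_u,\qquad \Pr[y=0,\,u\in X\mid v]=q(1-p_u^*)r_u.$$

Hence

$$\mathbb E[h(s,\theta)\mid v]=\sum_{u\in N(v)}r_u\big[-\ln\sigma(z_{uv}(\theta))+(1-p_u^*)z_{uv}(\theta)\big].$$

As a function of the logit $z$, the bracket has derivative $\sigma(z)-p_u^*$, which vanishes at the true logit. Its second derivative is at least $\lambda(1-\lambda)\ge\lambda/2$ on $[-L,L]$. This proves the first claim.

Each summand of $h$ is $\frac1{q(1-q)}$-Lipschitz in its logit. So $\bar h_\theta^2\le(1-y)DQ_v/(q(1-q))^2$, which proves the second claim. □

*Proof of Lemma 6.* Condition on $v_1,\dots,v_m$, and write $A_i=A_{v_i}$. Work on the range of $\sum_iA_i$. If this range is trivial, then $U=0$. Otherwise let $d'\le d$ be its dimension.

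Following Kiefer & Wolfowitz (1960), choose a probability vector $\omega$ that maximizes the determinant of $M=\sum_i\omega_iA_i$. The derivative of $\ln\det$ at $M$ in the direction $A_i-M$ is $\mathrm{tr}(M^{-1}A_i)-d'$, and it is at most $0$. Hence $A_i\preceq dM$. The independent matrices

$$Y_i=(1-y_i)\,(dM)^{-1/2}A_i(dM)^{-1/2}$$

therefore satisfy $0\preceq Y_i\preceq I$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\ln\mathbb Ee^{-Y_i}\preceq\mathbb Ee^{-Y_i}-I\preceq-\frac12\mathbb EY_i$.

Tropp (2012, Lemma 3.4) shows that independent random symmetric matrices $Z_i$ satisfy

$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_iZ_i\Big)\le\mathrm{tr}\exp\Big(\sum_i\ln\mathbb Ee^{Z_i}\Big).$$

Apply this to $-Y_1,\dots,-Y_m$ together with the constant matrix $\frac12\sum_i\mathbb EY_i$. It gives $\mathbb E\,\mathrm{tr}\exp\sum_i(\frac12\mathbb EY_i-Y_i)\le d$. By Markov's inequality, with probability at least $1-\delta$ we have $\sum_i(\frac12\mathbb EY_i-Y_i)\preceq\ln(d/\delta)I$. Equivalently,

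$$\sum_i\pi_{v_i}^*A_i\preceq2\sum_i(1-y_i)A_i+2d\ln(d/\delta)M.$$

Since $\tilde\pi_v(\theta^*)\le\pi_v^*$, the vector $\xi=2d\ln(d/\delta)\,\omega$ is feasible in (6). □

*Proof of Lemma 7.* The class $\mathcal H$ lies in a ball of radius $L$ for the seminorm $\|\cdot\|_E$. By the volume argument, it contains a $1/m$-net with at most $(1+2Lm)^d$ points. Put $r=\ln(2(1+2Lm)^d/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the deviation at every net point is at most

$$\sqrt{2mHr\,\mathbb E\psi_\theta}+2Hr\le\frac m2\mathbb E\psi_\theta+3Hr.$$

Passing to the nearest net point changes each of $\sum_i\psi_\theta(s_i)$ and $m\mathbb E\psi_\theta$ by at most $H$. □

*Proof of Proposition 1.* (a) Let $\psi_\theta=\mathcal L(s,\theta^*)-\mathcal L(s,\theta)$ at unsaturated nodes, and $\psi_\theta=0$ elsewhere. This function is $O(D)$-bounded and $O(D)$-Lipschitz, and $\mathbb Ee^{-\psi_\theta}=1$. The inequality $e^{-x}-1+x\ge x^2/(2+|x|)$ gives $\mathbb E\psi_\theta^2=O(D)\,\mathbb E\psi_\theta$. The maximum likelihood estimate has $\sum_i\psi_\theta(s_i)\le0$, so Lemma 7 gives $\mathbb E\psi_\theta=\tilde O(d/m)$. Saturated nodes add at most $\epsilon/2$ to the risk.

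(b) Compute $\hat\theta$ from (7), and let $\hat A=\sum_i(1-y_i)A_{v_i}$. The bounds (9) were derived for arbitrary $m$, and we use them with $\delta=1/6$. They give $(\hat\theta-\theta^*)^\top\hat A(\hat\theta-\theta^*)\le\Lambda'$ for a known number $\Lambda'=\tilde O(d)$.

Call $v$ *covered* if $D\Lambda'A_v\preceq\hat A$. Give edges into covered nodes probability $p_{uv}(\hat\theta)$, and give all other edges probability $1-\epsilon/4$. Saturated nodes are covered and have risk at most $\epsilon/2$. Other covered nodes have $DQ_v(\hat\theta)\le1$, so by Lemma 4(b) and (9) they contribute $\tilde O(d/m)$ in total. An uncovered node has risk at most $\epsilon/2+D\ln(4/\epsilon)\pi_v^*$, by the calculation in Lemma 4(a).

It remains to bound $\mathbb E_v[\pi_v^*\mathbf 1(v\text{ uncovered})]$, the probability that a fresh sample is negative and uncovered. We use a leave-one-out argument as in Cohen et al. (2015). Draw $m+1$ samples, and let $A_+=\sum_{i\le m+1}(1-y_i)A_{v_i}$, with pseudoinverse $A_+^\dagger$. Suppose sample $i$ is negative and is not covered by the other $m$ samples. Then $(D\Lambda'+1)A_{v_i}\not\preceq A_+$, and so $\mathrm{tr}(A_+^\dagger A_{v_i})>1/(D\Lambda'+1)$.

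These traces sum to at most $d$ over the negative samples. By symmetry, the probability in question has expectation at most $d(D\Lambda'+1)/(m+1)=\tilde O(d^2/m)$. Markov's inequality, with failure probability $1/6$, shows that the total risk is at most $\epsilon/2+\tilde O(d^2/m)$. □

## E. Solving the Optimization Problem

The set $\mathcal H$ contains the ball of radius $\min\{B,L/\sqrt d\}$ about the origin and lies in the ball of radius $B\sqrt d$. The envelope $\bar\phi$ can be evaluated to any precision after locating $b_*$ by bisection.

For $t\in[0,1]^m$, the feasible set of the semidefinite program (6) contains the cube $[1,2]^m$, and its optimum lies in $[0,m]^m$. So the ellipsoid method evaluates $W$ in time polynomial in the input size and the number of bits of precision (Grötschel et al., 1988).

Adding the positive part of $t'-t$ to a feasible $\xi$ shows that $|W(t)-W(t')|\le\|t-t'\|_1$. Hence $J$ is a convex function with a polynomial Lipschitz constant and a polynomial-time evaluation oracle. A second application of the ellipsoid method minimizes it to additive error $1$. We run it on a slightly shrunken copy of $\mathcal H$, so that the rational point it returns lies in $\mathcal H$.
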